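# Identifiability of binned Gaussian mixtures through Rolle's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing a large sample by its counts on a grid saves memory, but it is useful for clustering only if the law of the counts still determines the clusters. Antonazzo, Biernacki and Keribin showed that this holds for diagonal Gaussian mixtures with $K$ components when every axis has more than $4K-3$ cut points, even if only marginal counts are stored. Their proof quotes a bound on the zeros of Gaussian sums, obtained from the heat equation, and then runs a recursion on the dimension. We give a short proof which needs neither the heat equation nor the recursion. The bound on zeros follows from Rolle's theorem, applied to one explicit differential operator. Each mixing weight is then the expectation of a function which is constant on the bins. The argument is self-contained and covers every such grid and every mixture. The threshold cannot be lowered in this generality.

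**Keywords:** Gaussian mixture models, Binned data, Identifiability, Composite likelihood, Rolle's theorem

## 1 Introduction

When a dataset is too large to be kept in memory, it can be summarized by the number of observations in each cell of a grid. These counts are called *binned data*. A cheaper summary, the *bin-marginal* one, keeps a single histogram for each variable. A mixture fitted to either summary can be interpreted only if it is *identifiable*, meaning that the law of the summary determines the components and their proportions.

For raw observations, the identifiability of Gaussian mixtures is classical (Teicher 1963; Yakowitz and Spragins 1968). For both summaries above it was proved by Antonazzo et al. (2023), with $K$ components, diagonal covariance matrices and more than $4K-3$ cut points on each axis. Their proof has three stages. They quote from Valiant (2012) that a non-trivial linear combination of $N$ distinct Gaussian densities has at most $2N-2$ real zeros. They deduce the univariate case by counting the critical points of a difference of distribution functions. Finally, they remove the axes one at a time, keeping track of the groups of components which share a projection.

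The analytic difficulty lies in the quoted bound, due to Kalai et al. (2010). Its original proof lowers all the variances, inserts the narrowest component as a near point mass, and restores the variances using a theorem on the zeros of solutions of the heat equation (Hummel and Gidas 1984). More recently, Zhang and Zhang (2026, Appendix B.3) and Nguyen et al. (2026, Appendix G.1) proved the corresponding bound on sign changes, including tied variances. Both first establish that Gaussian smoothing does not increase the number of sign changes. A further use of this *variation-diminishing* property gives the bound on zeros (*Sharp Gaussian approximation on the line* 2026, Lemmas 6.4–6.5).

Here we simplify both the analytic part and the multivariate part. For the first, we write a Gaussian sum, up to a positive factor, as a sum of exponentials plus the Laplace transform of a shorter Gaussian sum. One differential operator then erases the exponentials and gives the integrand a constant sign, so Rolle's theorem applies. No smoothing theorem, perturbation or approximation is involved, and linear independence of Gaussian densities is a consequence instead of a prerequisite. For the second part, we apply the bound to the $2K$ components of two competing mixtures at once. This yields on each axis a step function which selects one projection, and the product of these functions selects one component. Shared projections need no separate treatment.

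The ingredients have clear antecedents. The induction on the smallest variance comes from Kalai et al. (2010). Applying Rolle's theorem to a Laplace transform is the method of Laguerre (1883); see Pólya and Szegő (1976, Part V) and, for Gaussian smoothing, Balanov and Bendory (2026, Appendix A.4). Removing point masses with a squared polynomial is familiar from moment problems (Lindsay 1989). The link between identifiability and linear independence is due to Yakowitz and Spragins (1968), and the passage from one axis to products is in the spirit of Teicher (1967). Our contribution is to combine these devices into a proof that avoids the intermediate results listed above.

Section 2 fixes the notation. Section 3 states the identifiability results, and Section 4 their consequence for the composite likelihood. Section 5 concludes. All proofs are in Appendix A, where the main result takes Propositions A.1 and A.2 and one further formula.

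## 2 Diagonal mixture models with binned data

### 2.1 Raw data

For $\theta=(\mu,\sigma^2)\in\Theta=\mathbb R\times(0,\infty)$, let $\phi(\cdot;\theta)$ be the Gaussian density with mean $\mu$ and variance $\sigma^2$. We consider $n\ge1$ independent observations in $\mathbb R^D$ with density

$$
f(\boldsymbol x;\boldsymbol\psi)=\sum_{k=1}^K\pi_k\prod_{d=1}^D\phi(x_d;\theta_{kd}),\qquad \pi_k>0,\quad\sum_{k=1}^K\pi_k=1. \tag{1}
$$

The parameter $\boldsymbol\psi$ lists the proportions $\pi_k$ and the components $\boldsymbol\theta_k=(\theta_{k1},\dots,\theta_{kD})$. The set of all such parameters is $\Psi$. To disregard labels, we define the *weight* of $\boldsymbol\theta\in\Theta^D$ as

$$
w_{\boldsymbol\psi}(\boldsymbol\theta)=\sum_{k:\,\boldsymbol\theta_k=\boldsymbol\theta}\pi_k .
$$

Suppose that $\boldsymbol\psi^*$ has $K$ distinct components and that $w_{\boldsymbol\psi}=w_{\boldsymbol\psi^*}$. Then each of these components occurs exactly once in $\boldsymbol\psi$, so the two parameters agree up to a permutation of the labels. Parameters with a repeated component form a null set. For them, even raw data cannot determine more than $w_{\boldsymbol\psi}$.

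### 2.2 Binned data

On axis $d$, fix $R_d$ distinct real cut points. They define $B_d=R_d+1$ intervals $\mathcal B^d_1,\dots,\mathcal B^d_{B_d}$. The bins of the grid and their probabilities are

$$
\mathcal B_{\boldsymbol b}=\prod_{d=1}^D\mathcal B^d_{b_d},\qquad
P_{\boldsymbol b}(\boldsymbol\psi)=\int_{\mathcal B_{\boldsymbol b}}f(\boldsymbol x;\boldsymbol\psi)\,d\boldsymbol x,\qquad \boldsymbol b=(b_1,\dots,b_D).
$$

The table $\boldsymbol n$ of bin counts is multinomial with these probabilities. We write $p(\boldsymbol n;\boldsymbol\psi)$ for its mass function.

## 3 Bin-marginal model

### 3.1 Marginal counts

Let $m_{db}$ be the number of observations whose $d$-th coordinate lies in $\mathcal B^d_b$. The collection $\boldsymbol m=(m_{db})$ consists of the one-way margins of $\boldsymbol n$. We write $p_m(\boldsymbol m;\boldsymbol\psi)$ for its joint mass function.

### 3.2 Conditions for identifiability

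The next two statements contain Propositions 1 and 2 of Antonazzo et al. (2023). They concern a single fixed grid, with arbitrarily placed cut points, and any sample size $n\ge1$.

**Proposition 1 (Full counts).** *Suppose that $R_d>4K-3$ for $d=1,\dots,D$. For all $\boldsymbol\psi,\boldsymbol\psi^*\in\Psi$,*

$$
p(\cdot;\boldsymbol\psi)=p(\cdot;\boldsymbol\psi^*)\quad\Longrightarrow\quad w_{\boldsymbol\psi}=w_{\boldsymbol\psi^*}.
$$

*In particular, binned diagonal Gaussian mixtures with $K$ distinct components are identifiable up to a permutation of the labels.*

Keeping only the margins does not affect this property.

**Proposition 2 (Marginal counts).** *On any grid, and even without the diagonal assumption, $p_m(\cdot;\boldsymbol\psi)=p_m(\cdot;\boldsymbol\psi^*)$ implies $p(\cdot;\boldsymbol\psi)=p(\cdot;\boldsymbol\psi^*)$. Hence Proposition 1 also holds with $p_m$ in place of $p$.*

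The following complement, which is not used elsewhere, shows that the last cut point cannot always be spared.

**Remark (Sharpness).** *If one axis has exactly $4K-3$ cut points, placed symmetrically about $0$, then there are two mixtures, each with $K$ distinct components and with none in common, which have the same bin probabilities.*

## 4 Estimation criterion

Antonazzo et al. (2023) estimate $\boldsymbol\psi$ by maximizing the composite log-likelihood

$$
\tilde\ell_m(\boldsymbol\psi;\boldsymbol m)=\sum_{d=1}^D\sum_{b=1}^{B_d}m_{db}\log P^d_b(\boldsymbol\psi),\qquad
P^d_b(\boldsymbol\psi)=\sum_{k=1}^K\pi_k\int_{\mathcal B^d_b}\phi(x;\theta_{kd})\,dx .
$$

If $\boldsymbol\psi^*$ is the true parameter, the law of large numbers shows that, for each $\boldsymbol\psi$, the ratio $\tilde\ell_m(\boldsymbol\psi;\boldsymbol m)/n$ tends almost surely to

$$
C(\boldsymbol\psi)=\sum_{d=1}^D\sum_{b=1}^{B_d}P^d_b(\boldsymbol\psi^*)\log P^d_b(\boldsymbol\psi).
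$$

This criterion sees each axis separately, so the components must be matched across axes. We recover their Proposition 3, with the same exceptional null set.

**Proposition 3 (Composite likelihood).** *Suppose that $R_d>4K-3$ for all $d$, that $\pi_1^*,\dots,\pi_K^*$ are distinct, and that $\theta^*_{1d},\dots,\theta^*_{Kd}$ are distinct for each $d$. Then the maximizers of $C$ on $\Psi$ are exactly the relabellings of $\boldsymbol\psi^*$.*

## 5 Conclusion

The identifiability of binned and bin-marginal diagonal Gaussian mixtures follows from Rolle's theorem, the Gaussian moment generating function and the rank of a matrix. The proof also explains the threshold. On each axis, two mixtures involve at most $2K$ Gaussian densities. A non-trivial combination of these has at most $4K-2$ zeros, so it cannot integrate to zero on each of $4K-1$ bins.

The mixtures in the sharpness example form a null set, so the example does not rule out coarser grids for almost every mixture. Correlated components would need a further argument, because the product form of (1) is essential in formula (4) below.

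## A Appendix

### Preliminary results

Write $\partial=d/dx$, and let $F$ be a smooth real function on $\mathbb R$. For real $t$, Rolle's theorem gives a zero of $(\partial-t)F=e^{tx}(e^{-tx}F)'$ strictly between any two zeros of $F$. Applying this once for each linear factor of a polynomial, we obtain:

> **(R)** If a non-zero real polynomial $Q$ has only real roots and $Q(\partial)F$ never vanishes, then $F$ has at most $\deg Q$ real zeros.

We first prove the bound of Kalai et al. (2010).

**Proposition A.1.** *If $\theta_1,\dots,\theta_N\in\Theta$ are distinct and $c_1,\dots,c_N\in\mathbb R$ are not all zero, then $f=\sum_ic_i\phi(\cdot;\theta_i)$ has at most $2N-2$ real zeros.*

*Proof* We use strong induction on $N$, and may assume that every $c_i\ne0$. Number the terms so that those of smallest variance are $i=1,\dots,r$. Then $f$ has the same zeros as

$$
F(x)=e^{x^2/(2\sigma_1^2)}f(x)=\sum_{i=1}^N\gamma_i\,e^{t_ix+s_ix^2/2},
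$$

where $\gamma_i=c_i\phi(0;\theta_i)\neq0$, $t_i=\mu_i/\sigma_i^2$ and $s_i=\sigma_1^{-2}-\sigma_i^{-2}$. The pairs $(t_i,s_i)$ are distinct, with $s_i=0$ for $i\le r$ and $s_i>0$ for $i>r$.

For $s>0$ we have $e^{tx+sx^2/2}=\int e^{xy}\phi(y;t,s)\,dy$, and the Gaussian tails allow differentiation under the integral. Set $g=\sum_{i>r}\gamma_i\phi(\cdot;t_i,s_i)$. Then, for every polynomial $Q$,

$$
Q(\partial)F(x)=\sum_{i\le r}\gamma_iQ(t_i)e^{t_ix}+\int_{\mathbb R}e^{xy}Q(y)g(y)\,dy. \tag{2}
$$

If $r=N$, which includes the base case $N=1$, take $Q(y)=\prod_{i<N}(y-t_i)$. Then (2) is a non-zero multiple of $e^{t_Nx}$, and (R) gives at most $N-1$ zeros.

If $r<N$, then $g$ has at most $2(N-r)-2$ zeros by induction. Let $Z$ be the set of those at which $g$ changes sign, and take

$$
Q(y)=\prod_{i\le r}(y-t_i)^2\prod_{z\in Z}(y-z).
$$

The sum in (2) vanishes. Outside a finite set, $Qg$ is non-zero and of constant sign, so the integral never vanishes. By (R), $F$ has at most $2r+|Z|\le2N-2$ zeros. □

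**Proposition A.2.** *Let $S\subset\Theta$ have $N$ elements, and consider a univariate grid with $B\ge2N-1$ bins. For each $\theta\in S$ there is a function $h$, constant on each bin, such that*

$$
\int_{\mathbb R}h(x)\phi(x;\theta')\,dx=\mathbb 1_{\{\theta'=\theta\}}\qquad\text{for all }\theta'\in S. \tag{3}
$$

*Proof* This is a system of $N$ linear equations in the $B$ values of $h$. The row indexed by $\theta'$ lists the integrals of $\phi(\cdot;\theta')$ over the bins. If a linear combination of the rows vanishes, the same combination of the densities integrates to zero on every bin. Being continuous, it has a zero inside every bin, hence at least $2N-1$ zeros. By Proposition A.1, all its coefficients are zero. The rows are therefore independent, and the system has a solution. □

### Proofs of the main results

**Proof of Proposition 1** The probability that all $n$ observations fall in $\mathcal B_{\boldsymbol b}$ is $P_{\boldsymbol b}(\boldsymbol\psi)^n$. Hence $\boldsymbol\psi$ and $\boldsymbol\psi^*$ have the same bin probabilities.

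Let $\boldsymbol\theta=(\theta_1,\dots,\theta_D)$ be a component of either mixture. For each $d$, the set $S_d=\{\theta_{kd},\theta^*_{kd}:1\le k\le K\}$ has at most $2K$ elements, and $B_d\ge4K-1$. So Proposition A.2 provides a function $h_d$ satisfying (3) for $\theta_d\in S_d$. By (1) and Fubini's theorem,

$$
\mathbb E_{\boldsymbol\psi}\Big[\prod_{d=1}^Dh_d(X_d)\Big]=\sum_{k=1}^K\pi_k\prod_{d=1}^D\mathbb 1_{\{\theta_{kd}=\theta_d\}}=w_{\boldsymbol\psi}(\boldsymbol\theta), \tag{4}
$$

and likewise for $\boldsymbol\psi^*$. The function $\prod_dh_d(x_d)$ is constant on each bin, so its two expectations coincide. Thus $w_{\boldsymbol\psi}(\boldsymbol\theta)=w_{\boldsymbol\psi^*}(\boldsymbol\theta)$. At every other point of $\Theta^D$, both weights are zero. □

**Proof of Proposition 2** We use the same events as Antonazzo et al. (2023). The event $\{m_{1b_1}=\dots=m_{Db_D}=n\}$ says that all observations fall in $\mathcal B_{\boldsymbol b}$, so it has probability $P_{\boldsymbol b}(\boldsymbol\psi)^n$. The law of $\boldsymbol m$ therefore determines every $P_{\boldsymbol b}(\boldsymbol\psi)$, and with them the multinomial law of $\boldsymbol n$. □

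**Proof of Proposition 3** This deduction also follows the original one. The difference

$$
C(\boldsymbol\psi^*)-C(\boldsymbol\psi)=\sum_{d=1}^D\sum_{b=1}^{B_d}P^d_b(\boldsymbol\psi^*)\log\frac{P^d_b(\boldsymbol\psi^*)}{P^d_b(\boldsymbol\psi)}
$$

is a sum of $D$ Kullback–Leibler divergences. It is non-negative, and it is zero exactly when $P^d_b(\boldsymbol\psi)=P^d_b(\boldsymbol\psi^*)$ for all $d$ and $b$. Every relabelling of $\boldsymbol\psi^*$ has this property.

Conversely, suppose that $\boldsymbol\psi$ has it. Since the $\theta^*_{kd}$ are distinct on each axis, Proposition 1 in dimension one gives permutations $\rho_1,\dots,\rho_D$ such that

$$
\pi_{\rho_d(k)}=\pi^*_k,\qquad\theta_{\rho_d(k)d}=\theta^*_{kd}\qquad\text{for all }k,d.
$$

As the $\pi_k^*$ are distinct, the first equality forces $\rho_1=\dots=\rho_D$. Hence $\boldsymbol\psi$ is a relabelling of $\boldsymbol\psi^*$. □

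**Proof of the Remark** It suffices to treat $D=1$, since all components can be taken standard Gaussian on the other axes. The grid has $0$ as a cut point and $2K-1$ bins on each side. Fix $0<\sigma_1<\dots<\sigma_{2K}$. By counting dimensions, some non-trivial combination $f=\sum_{i=1}^{2K}c_i\phi(\cdot;0,\sigma_i^2)$ integrates to zero on the bins to the right of $0$, and by symmetry on all bins. Thus $\sum_ic_i=0$, and $f$ has a zero inside each of the $4K-2$ bins. Proposition A.1 then shows that no $c_i$ is zero.

Write $f(x)=F(x^2)$, where $F(u)=\sum_ic_i\phi(0;0,\sigma_i^2)e^{t_iu}$ and $t_i=-1/(2\sigma_i^2)$. Then $F$ has at least $2K-1$ zeros. Let $Q$ have one simple root in $(t_i,t_{i+1})$ for each $i$ with $c_ic_{i+1}<0$, and no other roots. All the numbers $c_iQ(t_i)$ have the same sign, so $Q(\partial)F$ never vanishes, and (R) gives $\deg Q\ge2K-1$.

The $c_i$ therefore alternate in sign, with $K$ positive and $K$ negative. After division by $\frac12\sum_i|c_i|$, the function $f$ is the difference of the two required mixtures. □
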